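\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\lst}{\le_{\mathrm{st}}}

\begin{document}
\title{Order-Optimal Delay Gaps in Queueing Systems with Replications and NBU Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jobs of at most $k$ parallel tasks arrive at arbitrary times to a central queue with $m$ heterogeneous servers, and tasks may be replicated. For New-Better-than-Used (NBU) service times, Sun, Koksal, and Shroff found online policies whose mean average delay is within $(1+\ln\min\{k,m\})/\mu_1$ of the optimum, where $\mu_1$ is the \emph{slowest} service rate. We determine, up to absolute constants, the best additive gap that online policies can guarantee over all NBU systems with $m\ge2$ servers, \emph{average} rate $\bar\mu$, and at most $q\le m$ speed classes (rates in a class differ by at most a factor of two). It is
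\[
\Theta\!\left(\frac{1+\ln\min\{k,m\}+(q-1)k/m}{\bar\mu}\right).
\]
The upper bound is attained by randomized policies that know the service time distributions and never replicate. It holds for all cancellation overheads, against policies that replicate and know all future arrivals. The lower bound holds for all online policies. When copies cannot be cancelled, we also obtain a gap independent of the arrivals for arbitrary positive service times with finite variance.
\end{abstract}

\begin{IEEEkeywords}
Queueing systems, replications, heterogeneous servers, near delay optimality, online lower bounds.
\end{IEEEkeywords}

\section{Introduction}
A job in a computing cluster is typically a batch of parallel tasks, and it finishes only when its last task does. Clusters also mix machines of very different speeds. The scheduler must therefore decide which job to serve, whether to entrust a task to a slow machine, and whether to run extra copies of it.

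Sun, Koksal, and Shroff \cite{SKS} studied these decisions for an arbitrary sequence of $n$ jobs with sizes $k_1,\dots,k_n\le k_{\max}$. Let the $m$ servers have New-Better-than-Used (NBU) service times with rates $\mu_1\le\dots\le\mu_m$. Their main result \cite[Theorems 1 and 2]{SKS} concerns the policies called Fewest Unassigned Tasks first with Low-Priority Replication (FUT-LPR). The mean average delay of these policies exceeds the optimum by at most
\begin{equation}\label{eq:old}
\frac1n\sum_{i=1}^n\sum_{l=1}^{\min\{k_i,m\}}\frac1{\mu_1+\dots+\mu_l}\le\frac{1+\ln\min\{k_{\max},m\}}{\mu_1}.
\end{equation}
Both sides are at least $1/\mu_1$, so a single slow server can make the guarantee arbitrarily weak. We ask whether the slowest rate and the logarithm are unavoidable. The former turns out to be avoidable, and the latter does not.

\subsection{Difficulty of Removing the Slowest Rate}
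A slow server cannot simply be switched off. Its lost capacity accumulates over a long busy period and then delays every later job. Rescuing its tasks by replication also loses capacity. Using it greedily is harmful too, since each slow server may then hold back a different job. A good policy has to use all servers under sustained load, rarely use slow servers in short bursts, and concentrate their work on few jobs, without knowing how long the load will last.

\subsection{Summary of Main Results}
For NBU service times, we show that the slowest rate in \eqref{eq:old} can be replaced by the average rate, at the price of an absolute constant and one term that counts speed classes (Theorem~\ref{thm:pool}). No FUT-LPR policy has this guarantee. Lower bounds for all online policies (Theorem~\ref{thm:lower}) then identify the order of the optimal worst-case gap for $m\ge2$ (Theorem~\ref{thm:main}).

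A simpler policy has a gap that never exceeds the right-hand side of \eqref{eq:old} and stays bounded as $\mu_1\to0$ with the total rate fixed (Theorem~\ref{thm:paced}). If copies cannot be cancelled, its gap is bounded for all positive service times with finite variance (Theorem~\ref{thm:general}). This settles one case of the question raised in \cite{SKS} about general distributions.

\subsection{Organization of the Paper}
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:results} presents the policies and theorems. Section~\ref{sec:concl} concludes. The common proof tools are in Appendix~\ref{app:method}, and the remaining appendices apply them.

\section{Related Work}\label{sec:related}
\subsection{Systems Work}
Replication is a standard remedy for straggling tasks \cite{Dean}. The effect of unequal machine speeds on this remedy was studied experimentally in \cite{Zaharia}.

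\subsection{Theoretical Work}
Optimal replication of single-task jobs under aging assumptions is treated in \cite{Koole,Kim}, and scheduling in nested redundancy systems in \cite{Anton}. The bound \eqref{eq:old} also appears, without replication, in \cite{SKS2}. To our knowledge it has not been improved, and no matching lower bound was known. Other guarantees concern different criteria. They include heavy-traffic optimality and competitive ratios on identical servers \cite{Grosof,Li}, and competitive ratios for the weighted completion time of task batches on related machines \cite{Gupta}.

Several of our ingredients have precedents. The FUT rule and the coupling of a residual NBU service time with a fresh one come from \cite{SKS}. The benefit of idling a slow server is classical \cite{LinKumar}. Filling idle periods to obtain stationary renewal processes is used for analysis in \cite{GG}. Releasing jobs when they finish in a virtual preemptive schedule is due to \cite{PSW}, and grouping machines by speed is used in \cite{CS}. Our contributions are the rule that shares jobs among speed classes, its additive analysis, and the lower bounds.

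\section{Model and Formulation}\label{sec:model}
\subsection{Notations and Definitions}
We write $x\wedge y=\min\{x,y\}$, $x^+=\max\{x,0\}$, and $x_{(u)}$ for the $u$-th smallest entry of a vector $\bm x$. The usual stochastic order is $\lst$.

\begin{definition}
A positive random variable with tail function $\bar F$ is \textbf{NBU} if $\bar F(x+y)\le\bar F(x)\bar F(y)$ for all $x,y\ge0$.
\end{definition}

\subsection{System Model}
We use the centralized model of \cite{SKS} with finitely many jobs. An instance $\I$ lists $n$ jobs. Job $i$ arrives at time $a_i\ge0$ with $k_i$ tasks. Put $k_{\max}=\max_i k_i$, $K=\sum_i k_i$, and $\bar k=K/n$.

Each of the $m$ servers runs one task copy at a time. A task is complete when one of its copies finishes, and we say that the server of this copy \emph{wins} the task. Each other copy is then run to its end or cancelled. On server $l$, service times are distributed as $X_l>0$ and cancellation times as $O_l\ge0$. All these times are independent. The rates $\mu_l=1/\E X_l$ satisfy $0<\mu_1\le\dots\le\mu_m$. A set $\cS$ of servers has total rate $\Lambda_{\cS}$. The total rate of all servers is $\Lambda$, and $\bar\mu=\Lambda/m$.

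\begin{definition}
A \textbf{speed class} is a nonempty set of servers whose rates differ by at most a factor of two. A system has at most $q$ speed classes if its servers can be partitioned into at most $q$ such sets.
\end{definition}

One may always take $q=m\wedge(1+\lfloor\log_2(\mu_m/\mu_1)\rfloor)$.

\subsection{Scheduling Policies}
Let $\Pi$ be the set of causal, non-preemptive policies. They know the distributions, but learn a service time only by waiting for it. They may idle, replicate, randomize, and know $\I$ in advance. A policy is \textbf{online} (non-anticipative in \cite{SKS}) if it learns of each job only on arrival. In particular, it does not know $n$.

\subsection{Delay Optimality and Its Approximation}
Let $C_i(\pi)$ be the time at which all tasks of job $i$ are complete under $\pi$, and $V_i(\pi)$ the time at which all have started. The average delay is $D_{\rm avg}(\pi)=\frac1n\sum_i(C_i(\pi)-a_i)$. The \textbf{gap} of a policy $P$ is
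\[
\Delta(P,\I)=\E D_{\rm avg}(P)-\inf_{\pi\in\Pi}\E D_{\rm avg}(\pi).
\]
The best guarantee available online is
\[
\Delta^*(m,k,q,\bar\mu)=\sup_{\text{systems}}\ \inf_{P\text{ online}}\ \sup_{\I:\,k_{\max}\le k}\Delta(P,\I).
\]
The first supremum is over systems with $m$ servers, NBU service times, average rate $\bar\mu$, at most $q$ speed classes, and arbitrary cancellation overheads.

\section{Delay Gaps in Centralized Queueing Systems}\label{sec:results}
\subsection{The Optimal Gap}
\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that, for all $m\ge2$, $k\ge1$, $1\le q\le m$, and $\bar\mu>0$,
\[
c_0\Psi\le\Delta^*(m,k,q,\bar\mu)\le640\,\Psi,\qquad\text{where }\ \Psi=\frac{1+\ln(k\wedge m)+(q-1)k/m}{\bar\mu}.
\]
\end{theorem}

For example, if $k\le m$ and the number of server types is bounded, the optimal gap has order $(1+\ln k)/\bar\mu$, and this is achievable however far apart the speeds are. Theorem~\ref{thm:main} is deduced at the end of Section~\ref{sec:lower}.

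\subsection{Paced Assignment}
Give each server a \emph{clock}, and start tasks on it only when its clock \emph{ticks}. If a task is started at a tick, the next tick is its completion. Otherwise the server idles, and the next tick is set by an independent timer distributed as $X_l$. The first tick has the equilibrium density $\mu_l\Pr(X_l>x)$. Whatever the decisions, the clocks are independent stationary renewal processes.

\begin{definition}
At each tick, \textbf{FUT with Pacing (FUT-P)} starts a task from a job with the smallest positive number of unassigned tasks, if there is one. Ties go to the smallest index. It never replicates.
\end{definition}

Let $h(x)=x$ for $x\le1$ and $h(x)=1+\ln x$ for $x\ge1$.

\begin{theorem}\label{thm:paced}
Let the service times be NBU and the overheads arbitrary. For every $\I$, every $\pi\in\Pi$, and every symmetric increasing $f$, we have $f(\bm V(\text{\rm FUT-P}))\lst f(\bm C(\pi))$. Moreover,
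\begin{equation}\label{eq:paced}
\Delta(\text{\rm FUT-P},\I)\le\frac1{\mu_1}\,h\!\left(\min\left\{m,\ \bar k,\ \frac{(m+1)\bar k\mu_1}{\Lambda}\right\}\right)\le\frac{(m+1)\bar k}{\Lambda}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:paced}.
\end{proof}

Thus FUT-P retains the stochastic ordering of \cite[Theorem 1]{SKS}. For single-task jobs its gap is at most $(1+1/m)/\bar\mu$.

\subsection{Pooling across Speed Classes}
FUT-P spreads each job over many servers, which causes the factor $\bar k$ in \eqref{eq:paced}. Our second policy runs each job within one speed class. Fix a partition into $q$ classes, where class $c$ has $r_c$ servers and total rate $\Lambda_c$. Call class $c$ \emph{primary} if
\begin{equation}\label{eq:primary}
\Lambda_c\ge\frac\Lambda4\left(\frac1q+\frac{r_c}m\right),
\end{equation}
and \emph{secondary} otherwise.

\begin{definition}
The policy \textbf{FUT-Pool} keeps a virtual copy of FUT-P driven by the clocks, a \emph{pool} of jobs, and a first-in-first-out queue of unstarted tasks for each class. Each secondary class $c$ has counters $z_{c0},z_{c1},\dots$, initially zero. Let $\kappa$ be the largest job size seen so far. At a tick of a server in class $c$, the policy takes three steps.
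\begin{enumerate}
\item \emph{Transfer.}
\begin{itemize}
\item If $c$ is primary, its queue is empty, and the pool is nonempty, move the job that entered the pool first to the queue of $c$.
\item If $c$ is secondary and the pool holds at least $q\kappa$ tasks, pick a largest job $i$ in the pool and put $j=\lceil\log_2k_i\rceil$. Add $1$ to $z_{cj}$. If now $z_{cj}\ge k_i$, subtract $k_i$ from $z_{cj}$ and move job $i$ to the queue of $c$.
\end{itemize}
\item \emph{Assignment.} If the queue of $c$ is nonempty, start its first task on the server.
\item \emph{Release.} Apply the tick to the virtual FUT-P. If this virtually assigns the last task of a job, put the whole real job in the pool.
\end{enumerate}
\end{definition}

This policy is online and does not need to know $k_{\max}$.

\begin{theorem}\label{thm:pool}
Let the service times be NBU and the overheads arbitrary. With $q$ speed classes, every $\I$ satisfies
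\[
\Delta(\text{\rm FUT-Pool},\I)\le\frac{320}{\bar\mu}\left(1+\ln(k_{\max}\wedge m)+\frac{qk_{\max}}m\right).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pool}.
\end{proof}

The constant is not optimized, and \eqref{eq:paced} is the better bound when the speeds are similar.

A sharper analysis of FUT-LPR could not give Theorem~\ref{thm:pool}. Those policies follow the FUT rule, and neither idle nor replicate while a task is unassigned. Take exponential service times, zero overheads, one server of rate $1$, and $m-1$ servers of rate $\varepsilon$. Let $n$ jobs of size $k$ arrive at time $0$. Running every task on all servers completes the $u$-th job at mean time $uk/\Lambda$. FUT-LPR starts that job at mean time at least $((u-1)k-m)/\Lambda$. Each task after the first $m$ independently goes to a slow server with probability $(m-1)\varepsilon/\Lambda$, and needs mean time $1/\varepsilon$ there. Letting $n\to\infty$ and then $\varepsilon\to0$ gives a limiting gap of at least $k(m-1)-k-m$. For $k=m$ this has order $m^2$, whereas Theorem~\ref{thm:pool} gives $O(m\ln m)$.

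\subsection{Lower Bounds}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $k\ge1$. For an online policy $P$, write $G=\sup_{\I:\,k_{\max}\le k}\Delta(P,\I)$.
\begin{enumerate}
\item[(a)] If all $X_l$ and $O_l$ are exponential with mean $1$, every $P$ has $G\ge1/20$.
\item[(b)] In the same system, if $z=m\wedge\lfloor\sqrt k\rfloor\ge3$, every $P$ has $G\ge\ln z-4\ln\ln z-O(1)$, with an absolute implied constant.
\item[(c)] There is a system with deterministic service times and two speeds in which every $P$ has $\Lambda G\ge k/9-3m$.
\item[(d)] For each integer $1\le p<m/2$, there is a system with deterministic service times and at most $2p+1$ speeds in which every $P$ has $\Lambda G\ge pk/30-4m-k$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

By (b), even the leading constant of \eqref{eq:old} is optimal for identical servers when $k\ge m^2$ and $m\to\infty$.

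\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $q=1$, the upper bound follows from \eqref{eq:paced} and $\mu_1\ge\bar\mu/2$. For $q\ge2$, it follows from Theorem~\ref{thm:pool} and $q\le2(q-1)$.

By rescaling time, $\Gamma=m\bar\mu\Delta^*$ does not depend on $\bar\mu$. Exponential and deterministic times are NBU, so Theorem~\ref{thm:lower} applies. Since $\ln z\ge\frac12\ln(k\wedge m)-\ln2$, parts (a) and (b) give $m(1+\ln(k\wedge m))=O(\Gamma)$. If $q\ge2$, part (c) gives $k\le9\Gamma+27m=O(\Gamma)$. If $q\ge3$, part (d) with $p=\lfloor(q-1)/2\rfloor$ gives $pk\le30(\Gamma+4m+k)=O(\Gamma)$. Hence $(q-1)k=O(\Gamma)$ in all cases.
\end{proof}

\subsection{General Service Times without Cancellation}
Suppose now that every copy must run to its end. Policies that never replicate, as in \cite{SKS2}, are a special case.

\begin{theorem}\label{thm:general}
Suppose that copies cannot be cancelled, and let the $X_l>0$ have any distributions with finite second moments. For every $\I$ and $T\ge0$,
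\[
\Delta(\text{\rm FUT-P},\I)\le2T+\sum_{l=1}^m\Big(\mu_l\,\E\big[((X_l-T)^+)^2\big]+\mu_l^2\,\E[X_l^2]\,\E(X_l-T)^+\Big).
\]
In particular, the gap is at most $2\sum_l\E[X_l^2]/\E X_l$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\section{Conclusion}\label{sec:concl}
For centralized NBU systems with at least two servers, we found the order of the best online additive guarantee for mean average delay. It depends on the average rate, the job size, the number of servers, and the number of speed classes. Tightness is in the worst case over systems with these parameters, and a particular system may admit a smaller gap. We leave open the sharp constants, and general service times combined with cancellation.

\appendices
\section{Clock Method}\label{app:method}
Extend the clocks to stationary renewal processes on the whole line. Almost surely, no tick coincides with another tick or with an arrival. Let $N_{\cS}[s,t)$ count the ticks in $[s,t)$ of the servers in $\cS$. Put $W_i=V_i(\text{FUT-P})$. This is a function of $\I$ and the clocks, and it is also the time at which job $i$ enters the pool under FUT-Pool.

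\subsection{Step 1: A Sample-path Ordering}
Regard the ticks as successive unit slots of one server. FUT-P is then the shortest-remaining-processing-time rule, which minimizes the number of unfinished jobs at every time \cite{Schrage,Smith}. In our terms, that theorem reads as follows.

\begin{lemma}\label{lem:srpt}
Fix the ticks. Match tasks to distinct ticks, each no earlier than the arrival of its task. Let $t_i$ be the last tick matched to job $i$, with $t_i=\infty$ if one of its tasks is unmatched. Then $W_{(u)}\le t_{(u)}$ for all $u$.
\end{lemma}

\subsection{Step 2: Coupling}
In Steps 2 and 3 the service times are NBU. Condition on the past at a stopping time. The times $R_l$ until the next ticks are then independent, and later intervals are fresh samples. If clock $l$ has age $\alpha$, then $R_l$ has tail $\bar F_l(\alpha+x)/\bar F_l(\alpha)$. Hence $R_l\lst X_l$.

\begin{lemma}\label{lem:couple}
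Every $\pi\in\Pi$ can be coupled with the clocks so that $W_{(u)}\le C_{(u)}(\pi)$ for all $u$.
\end{lemma}
\begin{proof}
Generate the overheads and the randomization of $\pi$ independently of the clocks. Suppose $\pi$ starts a copy on server $l$ at time $\tau$. By quantile coupling, with a fresh uniform variable to split atoms, give it a service time $X\ge R_l$ whose conditional law given the past is that of $X_l$. The value of $X$ is determined by time $\tau+R_l\le\tau+X$. So the run of $\pi$ is adapted to the clocks and the auxiliary variables, and its starting times are stopping times.

Given the past at $\tau$, the service times of the other running copies depend only on the other clocks. Thus $X$ is independent of these service times and the history of $\pi$, taken jointly. By induction over the starts, the run of $\pi$ has the correct law.

Match each task to the tick $\tau+R_l\in(\tau,\tau+X]$ of its winning copy. These intervals are disjoint on each server, so the ticks are distinct. Apply Lemma~\ref{lem:srpt}.
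\end{proof}

Consequently, for $P=\text{FUT-P}$ or $P=\text{FUT-Pool}$,
\begin{equation}\label{eq:reduce}
\Delta(P,\I)\le\frac1n\sum_i\E[C_i(P)-W_i].
\end{equation}

\subsection{Step 3: Estimates for the Clocks}
Let $g_l(T)=\E(X_l-T)^+=\int_0^\infty\bar F_l(T+x)\,dx$. The NBU property gives $\mu_lg_l\le\bar F_l$, and $\bar F_l=-g_l'$ almost everywhere. Hence
\begin{equation}\label{eq:tail}
\E(X_l-T)^+\le e^{-\mu_lT}/\mu_l .
\end{equation}
Also, $\mu_lg_l$ is the tail of the equilibrium law, so that law is stochastically smaller than $X_l$.

\begin{lemma}\label{lem:time}
Conditionally on the past at a finite stopping time, the following hold for any nonempty set $\cS$ of servers.
\begin{enumerate}
\item[(a)] The mean time until $b$ more ticks of $\cS$ have occurred is at most $(b+|\cS|)/\Lambda_{\cS}$.
\item[(b)] If all rates in $\cS$ are at least $\mu$, then $\E\max_{l\in\cS}R_l\le(1+\ln|\cS|)/\mu$.
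\end{enumerate}
\end{lemma}
\begin{proof}
(a) Call this time $T$, and let $\nu_l$ of the $b$ ticks come from clock $l$. Then $T$ is at most $R_l$ plus the next $\nu_l$ intervals of clock $l$. The event $\{\nu_l\ge j\}$ is decided when the $j$-th of these intervals begins. So Wald's identity gives $\mu_l\E T\le1+\E\nu_l$. Sum over $l\in\cS$.

(b) Use $\max_lR_l\le T+\sum_l(R_l-T)^+$ and \eqref{eq:tail}, with $T=\ln|\cS|/\mu$.
\end{proof}

Let $A$ be a deterministic stream of $|A|<\infty$ task arrivals, of which $A[s,t]$ lie in $[s,t]$. Define
\[
\cB(A,\cS)=\{t:\ A[s,t]>N_{\cS}[s,t)\text{ for some }s\le t\}.
\]
Consider a queue with input $A$ that, when nonempty, loses one task at each tick of $\cS$. By Lindley's formula, $t\in\cB(A,\cS)$ exactly when this queue is nonempty at $t$, before any tick at $t$ is applied.

\begin{lemma}\label{lem:busy}
For nonempty $\cS$ and $l\notin\cS$, the mean number of ticks of clock $l$ in $\cB(A,\cS)$ is at most $\mu_l|A|/\Lambda_{\cS}$.
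\end{lemma}
\begin{proof}
Exactly $|A|$ ticks of $\cS$ lie in $\cB=\cB(A,\cS)$. The Campbell--Mecke formula \cite{BB} therefore gives
\[
|A|=\sum_{j\in\cS}\mu_j\int\Pr\nolimits_{j,t}(t\in\cB)\,dt,
\]
where $\Pr_{j,t}$ is the Palm law given a tick of clock $j$ at $t$. Look backward from $t$. The distance to the preceding tick of clock $j$ has the law of $X_j$ under $\Pr_{j,t}$, and the smaller equilibrium law under $\Pr$. Earlier intervals and the other clocks are independent of this distance and have the same law in both cases. We can therefore couple the two laws so that every count $N_{\cS}[s,t)$ is no larger under $\Pr_{j,t}$. Hence $\Pr_{j,t}(t\in\cB)\ge\Pr(t\in\cB)$, and the mean length of $\cB$ is at most $|A|/\Lambda_{\cS}$. Finally, clock $l$ is stationary with rate $\mu_l$ and independent of $\cB$.
\end{proof}

\section{Proof of Theorem~\ref{thm:paced}}\label{app:paced}
The stochastic ordering follows from Lemma~\ref{lem:couple}.

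Let $A$ be the stream of all tasks, and let $K_l$ of them run on server $l$. A tick is used only if it lies in $\cB(A,\{1,\dots,m\})$, and removing clock $l$ only enlarges this set. Lemma~\ref{lem:busy} gives $(\Lambda-\mu_l)\E K_l\le\mu_lK$, which is also true for $m=1$. Equivalently, $\E K_l/\mu_l\le(K+\E K_l)/\Lambda$. Since $\sum_lK_l=K$,
\[
\sum_l\frac{\E K_l}{\mu_l}\le\frac{nx}{\mu_1},\qquad\text{where }x=\bar k\min\{1,(m+1)\mu_1/\Lambda\}.
\]
Now $C_i-W_i$ is at most the longest service time in job $i$. For $T\ge0$, this is at most $T$ plus the sum of $(X-T)^+$ over the service times $X$ of its tasks. Each service time is a fresh sample when its task starts. By Wald's identity and \eqref{eq:tail},
\[
\frac1n\sum_i\E[C_i-W_i]\le T+\frac1n\sum_l\frac{\E K_l}{\mu_l}e^{-\mu_lT}\le T+\frac x{\mu_1}e^{-\mu_1T}.
\]
The minimum over $T\ge0$ is $h(x)/\mu_1$. Lemma~\ref{lem:time}(b) at time $W_i$ also gives the bound $h(m)/\mu_1$. With \eqref{eq:reduce} and $h(x)\le x$, this proves \eqref{eq:paced}.\qed

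\section{Proof of Theorem~\ref{thm:pool}}\label{app:pool}
Write $k=k_{\max}$ and $L=1+\ln(k\wedge m)$. Let $\cP$ be the set of servers in primary classes. The right-hand sides of \eqref{eq:primary} sum to $\Lambda/2$ over all classes, so $\Lambda_{\cP}\ge\Lambda/2$.

We use a standard property of shortest-remaining-first service. At a given time, let $\gamma_i$ be the number of virtually unassigned tasks of job $i$. Then
\begin{equation}\label{eq:disjoint}
\text{the sets }\{\gamma_i+1,\dots,k_i\},\text{ over arrived jobs with }\gamma_i\ge1,\text{ are disjoint.}
\end{equation}
Otherwise two such jobs were each served when they had the same number $x$ of tasks left. At the later of these two ticks, the other job had between $1$ and $x-1$ tasks left, contrary to the FUT rule.

\begin{lemma}\label{lem:backlog}
After each tick, every class queue holds at most $4\kappa$ tasks. Job $i$ leaves the pool no later than the $7q\kappa$-th tick of $\cP$ after $W_i$, with $\kappa$ evaluated at $W_i$.
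\end{lemma}
\begin{proof}
By induction, $0\le z_{cj}<2^j$ after each tick. Thus $Z_c=\sum_jz_{cj}<4\kappa$.

A primary queue holds tasks of at most one job. Let $Q_c$ be the length of a secondary queue. At a tick of class $c$, the transfer step raises $Q_c+Z_c$ by at most one. The assignment step lowers it by one, unless $Q_c=0$. Hence $Q_c+Z_c\le4\kappa$ after each tick.

Let $Q$ be the number of tasks in the pool and the primary queues together. Let $Y$ be the number of virtually assigned tasks of jobs not yet released to the pool. By \eqref{eq:disjoint}, $Y\le\kappa$. Put
\[
\Phi=Y+Q-\sum_{c\text{ secondary}}Z_c.
\]
The release step raises $\Phi$ by at most one. The first two steps do not raise it, and they lower it by one if the pool holds at least $q\kappa$ tasks. If the pool holds fewer, then $\Phi<3q\kappa$ before the tick. As $\kappa$ never decreases, induction gives $\Phi\le3q\kappa$. Therefore $Q\le7q\kappa$ after each tick.

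While job $i$ is in the pool, every tick of $\cP$ starts a task that was counted in $Q$ just after $W_i$. The tasks of job $i$ were also counted. This proves the second claim.
\end{proof}

The key step is that a secondary class receives at most a constant multiple of its proportional share of the \emph{jobs}, whatever their sizes and arrival times.

\begin{lemma}\label{lem:share}
The number $n_c$ of jobs moved to a secondary class $c$ satisfies $\E n_c\le72n\Lambda_c/\Lambda$.
\end{lemma}
\begin{proof}
Fix $j\ge0$. Call job $i$ \emph{small} if $k_i\le2^j$, and let $A_j$ be the stream of tasks of small jobs. Let $9A_j$ be this stream with every task repeated nine times. We claim that $z_{cj}$ is incremented only at times in $\cB(9A_j,\cP)$.

Consider an increment at time $t$, and evaluate $\kappa$ at $t$. The pool then holds at least $q\kappa$ tasks, all from small jobs. Let $i$ be the job among them that entered first. Let $s$ be the left endpoint of the connected component containing $W_i$ of the set $\bigcup_{i'\text{ small}}[a_{i'},W_{i'}]$. Every job $i'$ in the pool has $W_{i'}\ge W_i$, and hence $a_{i'}\ge s$. Thus
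\begin{equation}\label{eq:mass}
A_j[s,t]\ge q\kappa.
\end{equation}

At every tick in $[s,W_i]$ a small job is waiting in the virtual system, so the tick serves a job with at most $2^j$ tasks left. If that job is small, it arrived in $[s,W_i]$. If it is not small, it already had at most $2^j$ tasks left just before $s$. Its set in \eqref{eq:disjoint} then contained $2^j+1$, so there is at most one such job. Therefore $[s,W_i]$ contains at most $A_j[s,t]+\kappa$ ticks. By Lemma~\ref{lem:backlog}, fewer than $7q\kappa$ ticks of $\cP$ lie in $(W_i,t)$. With \eqref{eq:mass},
\[
N_{\cP}[s,t)<A_j[s,t]+8q\kappa\le9A_j[s,t],
\]
which proves the claim.

By Lemma~\ref{lem:busy}, the mean number of increments of $z_{cj}$ is at most $18|A_j|\Lambda_c/\Lambda$. Each job moved through this counter consumes more than $2^{j-1}$ increments. Hence
\[
\E n_c\le\frac{36\Lambda_c}\Lambda\sum_j2^{-j}|A_j|=\frac{36\Lambda_c}\Lambda\sum_ik_i\sum_{j:\,2^j\ge k_i}2^{-j}\le\frac{72n\Lambda_c}\Lambda.\qedhere
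\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
By Lemmas~\ref{lem:backlog} and~\ref{lem:time}(a), the mean time that a job spends in the pool is at most $(14qk+2m)/\Lambda$.

Condition on the past at the tick where the job moves to class $c$. All its tasks start within $4k$ further ticks of that class. When its last task starts, at most $k\wedge m$ of them are running, on servers of rate at least $\Lambda_c/(2r_c)$. By Lemma~\ref{lem:time}, the mean time from the move to its completion is at most
\[
\frac{4k+r_c}{\Lambda_c}+\frac{2r_cL}{\Lambda_c}\le w_c:=\frac{4k+3r_cL}{\Lambda_c}.
\]
For a primary class, \eqref{eq:primary} gives $w_c\le4(4qk+3mL)/\Lambda$. By Lemma~\ref{lem:share}, the secondary classes contribute at most
\[
\frac1n\sum_{c\text{ secondary}}w_c\,\E n_c\le\frac{72(4qk+3mL)}\Lambda
\]
to the average. Adding the three terms and using \eqref{eq:reduce} bounds the gap by $(318qk+230mL)/\Lambda$.
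\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix an online policy $P$ with $G<\infty$. Each part uses a base instance and an extension of it. In the extension, we keep the $n_0$ jobs that arrive before a time $t$, and add $M$ jobs at $t$. Before $t$, policy $P$ behaves identically in both. For any comparison policy $\pi$ on the extension,
\begin{equation}\label{eq:batch}
(n_0+M)\,G\ge\sum_{v=1}^M\E C_{(n_0+v)}(P)-\sum_{i=1}^{n_0+M}\E C_i(\pi).
\end{equation}
We will let $M\to\infty$, so that any fixed number of bounded terms can be ignored. This shows that $P$ wastes little capacity before $t$. We then show that such a policy is slow on the base instance.

\subsection{Exponential Servers}
By memorylessness, we may give each server a Poisson clock of rate $1$, and let each service or cancellation end at its next tick. Let $N(t)$ count all ticks in $[0,t]$. Then $\E N(\sigma)=m\E\sigma$ for stopping times $\sigma$, and at most $N(t)+m$ copies start by time $t$. The \emph{span} of a copy is the time from its start to the next tick of its server. The spans of successive copies are independent exponentials of mean $1$, each fresh when its copy starts.

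\begin{proof}[Proof of (a)]
The base instance has $n_0=\lfloor m/2\rfloor$ single-task jobs at time $0$. Running two copies of each gives mean delay $1/2$.

Let $\beta(t)$ be the number of servers that are serving or cancelling just before $t>0$ under $P$. Add $M$ single-task jobs at $t$. The first ticks after $t$ of these $\beta(t)$ servers complete no new job. At least $v$ new jobs are complete at $C_{(n_0+v)}$, and the mean number of servers that own none of the first $v$ ticks after $t$ is $m(1-1/m)^v$. Hence
\[
m\big(\E C_{(n_0+v)}(P)-t\big)\ge v+\E\beta(t)-m(1-1/m)^v.
\]
A policy that never replicates or idles needlessly has on average $n_0e^{-t}$ old jobs left at $t$. Its $(n_0+v)$-th completion has mean $t+(n_0e^{-t}+v)/m$ for $v\le M-m$, and at most $1+\ln m$ more for the other $v$. So \eqref{eq:batch} gives $\E\beta(t)\le n_0e^{-t}+mG$.

In the base instance, jobs complete at rate at most $\beta(t)$. As $m\le3n_0$, the mean fraction unfinished at $t$ is at least $e^{-t}-3Gt$. Integrating over $[0,1]$ gives $\frac12+G\ge1-e^{-1}-\frac32G$. Hence $G\ge1/20$.
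\end{proof}

\begin{proof}[Proof of (b)]
We may assume that $z$ is large and $G\le\ln z$. Put
\[
d=\lceil\ln z\rceil,\qquad s=\lfloor z/d^3\rfloor,\qquad b=z^2,\qquad T=2sd^2.
\]
The base instance has $n_b=\lceil4mT/b\rceil$ large jobs of size $b$ at time $0$. It also has $n_s=md$ small jobs of size $s$, which arrive $2ds/m$ apart from time $0$, and thus all before $T$. Let $n_0=n_b+n_s$, and let $K_0$ be the total number of tasks.

\emph{Step 1: The optimal mean average delay is $O(1)$.}
Start copies only at ticks, and give priority to small jobs in order of arrival. Reserve $d$ ticks for each task of a small job, and start a copy at each unless the task is already complete. Use the other ticks for the large jobs, without replication.

The reservations form a single-server queue with interarrival time $2ds/m$ and i.i.d.\ service times of mean $ds/m\le1$ and variance $ds/m^2$. By Kingman's bound \cite{Kingman}, the mean wait is at most this variance divided by twice the mean slack $ds/m$, that is, $1/(2m)$. After its last reserved tick, a small job waits for at most the maximum of $s$ exponentials of rate $d$. This has mean at most $(1+\ln s)/d\le2$. Small jobs thus have mean delay $O(1)$.

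All tasks of large jobs start within the first $n_sds+n_bb\le5mT+b$ ticks. Since $z\le m$, the total mean delay of the large jobs is at most
\[
n_b\Big(5T+\frac bm+1+\ln b\Big)=O\!\left(\Big(\frac m{zd}+1\Big)\Big(\frac zd+\frac{z^2}m\Big)\right)=O(m).
\]
Dividing by $n_0\ge md$ completes this step.

\emph{Step 2: Policy $P$ replicates little.}
Call a copy \emph{extra} if it is not the first copy of its task. Let $P$ start $x$ extra copies before $2T$. Add $M$ jobs of size $b$ at $2T$. Any $n_0+v$ jobs contain at least $K_0+vb$ tasks. Counting the copies started by time $C_{(n_0+v)}\ge2T$ gives
\[
m\,\E C_{(n_0+v)}(P)\ge K_0+vb+\E x-m.
\]
Compare with starting the oldest unassigned task at each tick. This policy leaves at most $(N(2T)-4mT)^+$ ticks unused before $2T$. By $(y-\alpha)^+\le y^2/(4\alpha)$ with $y=N(2T)-2mT$ and $\alpha=2mT$, this number has mean at most $1/4$. The policy therefore completes the $v$-th added job at mean time at most $(K_0+vb+1)/m+1+\ln b$. Now \eqref{eq:batch} gives
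\[
\E x\le m(G+3+\ln b)\le6n_s.
\]

\emph{Step 3: Small jobs are slow under $P$.}
Put $y=\ln(s/d)$, so that $0<y\le d\le T$. For a small job $i$, let $Y_i$ count its tasks whose first copy has span above $y$. Then $Y_i$ is binomial with mean $d$. Let $x_i$ count the extra copies of job $i$ started before $2T$. If $C_i-a_i\le y$, then $x_i\ge Y_i$. The inequalities of Chebyshev and Markov give
\[
\Pr(C_i-a_i\le y)\le\Pr(Y_i<d/2)+\Pr(x_i\ge d/2)\le(4+2\E x_i)/d.
\]
By Step 2, the average of this over small jobs is at most $16/d$. Their mean average delay is therefore at least $y-16$. As $n_b/n_s=O(1/d)$, Step 1 gives $G\ge y-O(1)=\ln z-4\ln\ln z-O(1)$.
\end{proof}

\subsection{Deterministic Servers}
Here the overheads are arbitrary. The base instances have $n$ jobs of size $k$, arriving at times $0,\tau,\dots,(n-1)\tau$, where $\tau\ge k/\Lambda$. Let $B_u$ be the number of tasks of the first $u$ jobs that are unfinished at time $u\tau$ under $P$.

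\begin{lemma}\label{lem:det}
For deterministic service times, $\E B_u\le\Lambda G+4m$ for all $u\le n$.
\end{lemma}
\begin{proof}
Keep the first $u$ jobs and add $M$ jobs of size $k$ at $t=u\tau$. At most $\Lambda x+m$ tasks finish in $(t,t+x]$, so
\[
C_{(u+v)}(P)\ge t+(B_u+vk-m)/\Lambda.
\]
For comparison, cut the time of server $l$ into slots of length $1/\mu_l$, starting at $0$. Each slot that begins before $t$ takes a waiting task, if there is one. Any interval $[s,t)$ with $s\ge0$ contains at most $\Lambda(t-s)$ task arrivals and at least $\Lambda(t-s)-m$ slot beginnings. So at most $m$ old tasks are still waiting at $t$.

Fill the remaining slots in order of their end times, first with these old tasks and then job by job. At least $\Lambda x-2m$ of these slots end by $t+x$. The $v$-th added job thus finishes by $t+(vk+3m)/\Lambda$. Apply \eqref{eq:batch}.
\end{proof}

\begin{proof}[Proof of (c)]
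Take one server with service time $1$ and $m-1$ servers with service time $(m-1)(3k+2)$. Let $n=k+1$ and $\tau=k/\Lambda$, so that $n\tau=nk-k/3$. Using only the fast server gives every job a delay of at most $4k/3$.

Under $P$, let slow servers win $x_i$ tasks of job $i$. The fast server finishes at most $nk-k/3$ tasks by time $n\tau$, so $\sum_ix_i\ge k/3-B_n$. The delay of job $i$ is at least $k$ if $x_i=0$, and at least $(3k+2)x_i$ otherwise. In both cases it is at least $k+2nx_i$. By Lemma~\ref{lem:det},
\[
4k/3+G\ge k+2(k/3-\Lambda G-4m).
\]
Since $\Lambda\ge1$, this gives $\Lambda G\ge k/9-3m$.
\end{proof}

\begin{proof}[Proof of (d)]
We may assume $k\ge4$ and $\Lambda G\le pk$, since the claim is otherwise trivial. In this proof we number the servers from the fastest. For $l\le2p$, server $l$ has service time $S_l=(k-1)^{l-1}$. Let $T$ be a multiple of $S_{2p}$ with $T\ge4pk(pk+4m)S_{2p}$. The other servers have service time $2T$. Put
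\[
\lambda=\sum_{g=1}^p\frac1{S_{2g}},\qquad\tau=\frac1\lambda,\qquad n=\lambda T.
\]
Then $n$ is an integer and $k\lambda=\sum_{l\le2p}1/S_l\le\Lambda$.

\emph{Step 1: A comparison policy.}
Servers $2g-1$ and $2g$ can together finish a job in time $S_{2g}$. Let this pair start the oldest waiting job at each of the times $S_{2g},2S_{2g},\dots,T$. There are $n$ starts in all, and at most $\lambda t$ by time $t$, so a job is always available. The completion times sum to $\lambda T^2/2+3pT/2$, and the arrival times to $\lambda T^2/2-T/2$. Hence the delays $D_i=C_i(P)-a_i$ satisfy
\begin{equation}\label{eq:pairs}
\E\sum_iD_i\le\frac{3p+1}2T+nG\le\Big(\frac{3p+1}2+\frac{\Lambda G}k\Big)T.
\end{equation}

\emph{Step 2: Policy $P$ keeps $2p$ servers usefully busy.}
Let $\mathcal J$ be the set of jobs that $P$ finishes by $T$, so that $|\mathcal J|\ge n-B_n$. Let server $l$ win $x_{il}$ tasks of job $i\in\mathcal J$. Only servers $l\le2p$ can win such tasks, and $\sum_{i\in\mathcal J}x_{il}\le T/S_l$. These $2p$ upper bounds sum to $nk$, so each is attained to within $kB_n$. By Lemma~\ref{lem:det} and the choice of $T$,
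\begin{equation}\label{eq:useful}
\E\sum_{i\in\mathcal J}\sum_lx_{il}S_l\ge2pT-2pkS_{2p}\,\E B_n\ge\big(2p-\tfrac12\big)T.
\end{equation}

\emph{Step 3: Useful work requires many jobs or many waiting tasks.}
For $i\in\mathcal J$, let $F_i$ be the sum of the times that its tasks spend in the system. The $j$-th of its tasks won by server $l$ spends at least $jS_l$, so $F_i\ge\frac12\sum_lx_{il}^2S_l$. Let $l^*$ be the largest $l$ with $x_{il}>0$. Then $x_{il^*}S_{l^*}\le D_i$ and $\sum_{l<l^*}S_l\le D_i/(k-2)$. Using $x\le4x^2/k+k/16$ for the terms with $l<l^*$, and $k\ge4$, we get
\begin{equation}\label{eq:trade}
\sum_lx_{il}S_l\le\frac98D_i+\frac8kF_i.
\end{equation}
During $[u\tau,(u+1)\tau)$, at most $B_u+k$ tasks are present. Lemma~\ref{lem:det} thus gives $\E\sum_{i\in\mathcal J}F_i\le(\Lambda G+4m+k)T$. Combining this with \eqref{eq:pairs}--\eqref{eq:trade},
\[
2p-\frac12\le\frac98\Big(\frac{3p+1}2+\frac{\Lambda G}k\Big)+\frac{8(\Lambda G+4m+k)}k.
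\]
This rearranges to $146\,\Lambda G\ge5pk-512m-145k$, which implies (d).
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
Put $\eta_l=\frac12\mu_l\E[((X_l-T)^+)^2]$. This is the mean excess over $T$ of the equilibrium law of $X_l$.

\emph{Step 1: A lower bound for any policy $\pi$.}
Run $\pi$, and fill the idle time of each server $l$ with a sequence of dummy tasks. A dummy is interrupted whenever $\pi$ needs the server, and is resumed afterward. The first dummy begins at time $0$, before any real copy, and has the equilibrium law. The later ones have the law of $X_l$. All dummy lengths are independent of each other and of the run of $\pi$.

For each server, list the lengths of its real copies and dummies in the order in which they begin. Each entry is a fresh sample when it is listed, so the partial sums of the $m$ lists form independent stationary clocks. Let $\delta_l(t)$ be the remaining length of the current dummy on server $l$. Since nothing is cancelled, the entries preceding a real copy that starts at time $\tau$ sum to $\tau+\delta_l(\tau)$. Match each task to this tick for its winning copy. These ticks are distinct.

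The function $t+\delta_l(t)$ is nondecreasing, so the ticks of job $i$ lie between $a_i$ and $C_i+\max_l\delta_l(C_i)$. Moreover, $\delta_l(C_i)$ is the residual life of the stationary dummy sequence at an independent time, namely the idle time of server $l$ up to $C_i$. It therefore has the equilibrium law. By Lemma~\ref{lem:srpt},
\begin{equation}\label{eq:gen1}
\frac1n\sum_i\E W_i\le\frac1n\sum_i\E C_i(\pi)+T+\sum_l\eta_l.
\end{equation}

\emph{Step 2: An upper bound for FUT-P.}
Let $R_{lu}$ be the remaining service time on server $l$ just after $W_{(u)}$, or zero if the server is idle. Then $\sum_i(C_i-W_i)\le\sum_u\max_lR_{lu}$.

Fix $l$ and $u$, condition on the other clocks, and let $t_1<t_2<\cdots$ be the positive ticks of clock $l$. Let $\omega_j\le\infty$ be the value of $W_{(u)}$ when the ticks of clock $l$ after $t_j$ are deleted. Put $\zeta_j=\omega_j-t_j$, which is known at $t_j$. By Lemma~\ref{lem:srpt}, $\omega_{j+1}\le\omega_j$, so
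\[
\zeta_{j+1}\le\zeta_j-(t_{j+1}-t_j).
\]
For $x>0$, consider the first $j$ with $\zeta_j<x$. The intervals after $t_j$ are fresh. Hence the mean number of $j$ with $0\le\zeta_j<x$ is at most $U_l(x)$, the mean number of renewals of $X_l$ in $[0,x]$, counting one at $0$. Lorden's inequality \cite{Lorden} states that $U_l(x)\le\mu_lx+\mu_l^2\E[X_l^2]$.

If $R_{lu}>y\ge0$, then $t_j\le W_{(u)}<t_{j+1}-y$ for some $j$. For this $j$ we have $\omega_j=W_{(u)}$, and so $0\le\zeta_j<t_{j+1}-t_j-y$. Since $t_{j+1}-t_j$ is independent of $\zeta_j$,
\[
\Pr(R_{lu}>y)\le\E\big[U_l(X_l-y);\,X_l>y\big].
\]
Integrating over $y>T$ gives $\E(R_{lu}-T)^+\le\eta_l+\mu_l^2\E[X_l^2]\,\E(X_l-T)^+$. Therefore
\[
\frac1n\sum_i\E[C_i(\text{FUT-P})-W_i]\le T+\sum_l\big(\eta_l+\mu_l^2\E[X_l^2]\,\E(X_l-T)^+\big).
\]
Adding \eqref{eq:gen1} proves the bound. Its last form is the case $T=0$.\qed

\end{document}
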